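\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\hat{\mathcal{C}}}
\newcommand{\Clin}{\hat{\mathcal{C}}^{\mathrm{lin}}}
\newcommand{\Cadd}{\hat{\mathcal{C}}^{\mathrm{add}}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\head}{\operatorname{head}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}

\begin{document}

\title{An Approximate Min-Cut Theorem and the Price of Linearity for Source-Secure Network Computation of Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the basic model of secure network function computation. The sink of an acyclic unit-capacity network computes, with zero error, the sum of $s$ source messages over a finite field. Only the sources have random keys, and a wiretapper on any $r$ edges must learn nothing about the messages. We define a cut parameter $\kappa$, which depends only on the network and on $r$, and prove that the secure computing capacity lies between $\kappa/(8\log_2^2(s+1))$ and $2\kappa$ for every network, field and security level. Linear codes attain the lower bound, so they lose at most a factor $O(\log^2 s)$. We then show that an unbounded loss does occur. For each fixed field, there are networks and security levels for which the capacity exceeds the rate of every vector-linear code by a factor $\Omega(\log s/\log\log s)$. On a second family of networks, the factor is arbitrarily large over all finite fields at once, even against codes built from homomorphisms of arbitrary finite abelian groups.
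\end{abstract}

\section{Introduction}

Network coding \cite{ACLY} lets intermediate nodes combine the data they receive. This is particularly useful when the sink wants only a function of the source messages. The best understood target function is the algebraic sum over a finite field. Its computing capacity is $C_{\min}$, the least number of edges that separate some source from the sink, and linear codes achieve it \cite{AFKZ}.

Secure transmission from one source is equally well understood. Against a wiretapper on $r\le C_{\min}$ edges the capacity is $C_{\min}-r$, and linear codes are again optimal \cite{CY}. Guang, Bai and Yeung \cite{GBY} combined the two problems: the sink computes the sum, and all source messages must remain secret. Here the keys of one source can protect the message of another, and the capacity may be positive even when $r$ is far larger than $C_{\min}$. Two questions arise. Does some cut of the network still govern the capacity, and do linear codes still come close to it?

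\subsection{Related Works}

For an edge set $C$, let $D_C$ be the set of sources that have a path to an edge of $C$, and let $I_C$ be the set of sources that $C$ separates from the sink. It was proved in \cite{GBY} that the secure computing capacity of the sum satisfies
\begin{equation}\label{eq:old}
C_{\min}-r\ \le\ \C_q(\N,r)\ \le\ \min\{|C|-|W|:\ I_C\ne\emptyset,\ W\subseteq C,\ |W|\le r,\ D_W\subseteq I_C\}.
\end{equation}
Xu, Ge and Liu \cite{XGL} found a network of capacity zero on which this upper bound is positive, and they improved the bound. Bai, Guang and Yeung \cite{BGY} treated the case in which only the sum is protected. Xu, Chen and Ge \cite{XCG} obtained further upper bounds for vector-linear functions. Zhou and Fu \cite{ZF}, whose paper is our starting point, extended the upper bound in \eqref{eq:old} to general target and security functions. They also constructed linear codes of rate $C_{\min}/c-r$ for linear target functions with $c$ outputs, and asked for constructions of higher rate. The general lower bounds in these works are vacuous for $r\ge C_{\min}$, so they do not determine the capacity within any factor on all networks.

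Linear codes are known to be insufficient for networks with several sinks \cite{DFZ}, even by polynomial factors \cite{BKL}. Secure unicast with keys at arbitrary nodes is as hard as multiple unicast \cite{HHLK}. These results do not cover the present model, in which every node that holds a key also contributes a summand at the full rate.

Several known ideas enter our proofs. The upper bound adapts the converse for secret key agreement \cite{Mau,AC}. The lower bound groups bad events by their kernels, as is standard for random linear codes \cite{MRRSW}. Its main step uses maximization of supermodular functions on a lattice \cite{Top} and marginal allocations in convex games \cite{Sha}. Logarithmic bounds of a related kind are known for hedge connectivity \cite{GKP} and for two-query locally decodable codes \cite{DS}, and the entropy of linear images of a point set is used in \cite{BCDZ} to study list recovery. The networks of Section~\ref{sec:nonlinear} are built on the point configurations familiar from two-query codes. The local rounding of additive shares used there is borrowed from cryptography \cite{DHRW}.

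\subsection{Contributions and Organization of the Paper}

All results concern zero-error computation with perfect source security, with keys at the sources only, against a wiretapper on any $r$ edges. Logarithms are to base $2$.

First, we determine the capacity of the sum on every network within a polylogarithmic factor. We define a cut parameter $\kappa(\N,r)$ and prove that, with $s$ sources,
\[
\frac{\kappa(\N,r)}{8\log^2(s+1)}\ \le\ \Clin_q(\N,r)\ \le\ \C_q(\N,r)\ \le\ 2\kappa(\N,r),
\]
where $\Clin_q$ is the capacity under vector-linear codes. The factor does not depend on the security level, the field, or the number of edges. For small $r$ the bounds \eqref{eq:old} can be sharper. As a consequence, we determine exactly which security levels allow a positive rate, for every linear target function that involves all sources.

Second, we show that linear codes are not within a constant factor of the capacity. For each fixed field we construct networks, with $r$ growing along with $s$, on which $\C_q/\Clin_q=\Omega(\log s/\log\log s)$. The worst-case price of linearity therefore lies between the orders $\log s/\log\log s$ and $\log^2s$.

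Finally, we show that the loss is not caused by an unfortunate choice of field. We construct networks on which it is arbitrarily large for all finite fields simultaneously, even if the competing codes may use arbitrary finite abelian groups.

Section~\ref{sec:prelim} gives the model. Section~\ref{sec:upper} defines $\kappa$ and proves the upper bound. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:nonlinear} constructs the nonlinear codes, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Secure Network Function Computation Model}

A network $\N$ consists of a finite directed acyclic multigraph $(\mathcal V,\mathcal E)$, a set $S=\{\sigma_1,\dots,\sigma_s\}$ of sources without input edges, and a sink $\rho\notin S$ that can be reached from every node. We write $\In(v)$ and $\Out(v)$ for the input and output edges of $v$, and $[m]=\{1,\dots,m\}$.

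A path from an edge $e$ has $e$ as its first edge, and a path to $e$ has $e$ as its last edge. An edge set $C$ \emph{separates $\rho$ from} an edge set $E$ if it meets every path from an edge of $E$ to $\rho$. We fix a total order on $\mathcal E$ in which the edges of every path increase.

\subsection{Function-Computing Secure Network Code}

In an $(\ell,n)$ code over $\F_q$, the source $\sigma_i$ has a uniform message $\mathbf M_i\in\F_q^\ell$ and a key $\mathbf K_i$ that is uniform on a finite set. All messages and keys are independent. Each edge $e$ carries a signal $Y_e\in\F_q^n$. This signal is a function of $(\mathbf M_i,\mathbf K_i)$ if $\tail(e)=\sigma_i$, and of the signals on $\In(\tail(e))$ otherwise. The code is \emph{admissible} at security level $r$ if it satisfies two conditions:
\begin{itemize}
\item \textbf{Computability:} the signals on $\In(\rho)$ determine $\mathbf M_1+\dots+\mathbf M_s$;
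\item \textbf{Security:} $Y_W=(Y_e:e\in W)$ is independent of $(\mathbf M_1,\dots,\mathbf M_s)$ whenever $|W|\le r$.
\end{itemize}
The second condition says that the law of $Y_W$ is the same for all values of the messages. The \emph{secure computing capacity} $\C_q(\N,r)$ is the supremum of $\ell/n$ over admissible codes. If the sink must instead compute the $c$ combinations $\sum_iT_{ij}\mathbf M_i$ given by a matrix $T\in\F_q^{s\times c}$, we write $\C_q(\N,T,r)$.

A code is \emph{linear} if the keys are vectors over $\F_q$ and all local encoding functions are $\F_q$-linear. More generally, it is \emph{additive} if the key and edge alphabets are finite abelian groups, each edge group has order at most $q^n$, and all local encoding functions are homomorphisms. The block lengths are unrestricted. The corresponding capacities satisfy $\Clin_q\le\Cadd_q\le\C_q$.

\subsection{Subspace Lattice}

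For subspaces $X,Y$ of a finite vector space, let
\[
\delta(X,Y)=\dim(X+Y)-\dim Y=\dim X-\dim(X\cap Y).
\]
Thus $\delta(X,Y)=0$ if and only if $X\subseteq Y$. For every subspace $K$ we have $\delta(X+K,Y+K)\le\delta(X,Y)$, so passing to a quotient space does not increase $\delta$. We write $\langle P-P\rangle$ for the span of the differences of a point set $P$, and $a^+=\max\{a,0\}$.

\section{Upper Bound on the Secure Computing Capacity}\label{sec:upper}

The upper bound in \eqref{eq:old} requires all sources upstream of the wiretap set to lie on one side of the cut. We drop this requirement. Instead, we pay for separating the sink from those wiretapped edges on which the two sides mix.

\begin{definition}\label{def:kappa}
Let $W\subseteq\mathcal E$ and $\emptyset\ne U\subseteq S$. A source \emph{feeds} an edge $e\in W$ if it has a path to $e$ that contains no other edge of $W$. The edge $e$ is \emph{mixed} if it is fed both by a source in $U$ and by a source outside $U$. An edge set $C$ is a \emph{$(W,U)$-cut} if it meets
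\begin{enumerate}
\item every path from a source in $U$ to $\rho$ that avoids $W$, and
\item every path from a mixed edge to $\rho$.
\end{enumerate}
Let $\kappa(\N,r)$ be the least size of a $(W,U)$-cut, over all $W$ with $|W|\le r$ and all nonempty $U\subseteq S$.
\end{definition}

We abbreviate $\kappa(\N,r)$ to $\kappa$. It lies between the two bounds in \eqref{eq:old}. Indeed, if $C$ is a $(W,U)$-cut, then $C\cup W$ separates $U$ from $\rho$. Conversely, if $W\subseteq C$ and $D_W\subseteq I_C\ne\emptyset$, then $C\setminus W$ is a $(W,I_C)$-cut, because no edge is mixed.

\begin{theorem}\label{thm:upper}
If $T\in\F_q^{s\times c}$ has no zero row, then $\C_q(\N,T,r)\le2\kappa(\N,r)$. In particular, $\C_q(\N,r)\le 2\kappa(\N,r)$.
\end{theorem}

\begin{proof}
Consider an admissible $(\ell,n)$ code and a $(W,U)$-cut $C$ with $|W|\le r$. Let $A$ be the messages and keys of the sources in $U$, and let $B$ be those of the other sources. Let $W'$ be the set of edges of $W$ from which some path to $\rho$ avoids $C$. Then $W'\cap C=\emptyset$, and no edge of $W'$ is mixed. Put $E=W'\cup C$, and for $e\in E$ let $Y_{<e}$ be the signals on the edges of $E$ that precede $e$.

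Let $e\in W'$. Tracing the encoding functions backwards shows that $Y_e$ is determined by $Y_{<e}$ and by the sources that have a path to $e$ with no other edge in $E$. Such a path has no other edge in $W$ either: it extends to $\rho$ while avoiding $C$, so such an edge would lie in $W'$. These sources therefore feed $e$. Since $e$ is not mixed, $Y_e$ is a function of $(A,Y_{<e})$ or a function of $(B,Y_{<e})$.

For every $e\in E$ we have
\[
I(A;B\mid Y_{<e},Y_e)\le I(A,Y_e;B\mid Y_{<e})\le I(A;B\mid Y_{<e})+H(Y_e\mid A,Y_{<e}),
\]
and the same holds with $A$ and $B$ exchanged. Thus an edge of $W'$ does not increase the conditional mutual information, and an edge of $C$ increases it by at most $n\log q$. As $I(A;B)=0$, we obtain
\begin{equation}\label{eq:cmi}
I(A;B\mid Y_E)\le|C|\,n\log q .
\end{equation}

A path from a source to $\rho$ that avoids $E$ also avoids $W$, so it starts outside $U$. Hence the signals on $\In(\rho)$ are determined by $(B,Y_E)$. Choose a column $j$ of $T$ that is nonzero on $U$, and put $Z=\sum_{\sigma_i\in U}T_{ij}\mathbf M_i$. Then $Z$ is uniform on $\F_q^\ell$ and is a function of $A$. By computability it is also a function of $(B,Y_E)$. Therefore $H(Z\mid Y_E)\le I(A;B\mid Y_E)$. The security condition and \eqref{eq:cmi} now give
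\[
\ell\log q=H(Z\mid Y_{W'})\le H(Y_C)+H(Z\mid Y_E)\le2|C|\,n\log q .\qedhere
\]
\end{proof}

\begin{example}
The following network is of the kind found in \cite{XGL}. There are three edges from $\sigma_1$ to a relay $v$, three edges from $\sigma_2$ to $\rho$, one edge $d$ from $\sigma_2$ to $v$, and one edge $e$ from $v$ to $\rho$. For $r=2$, the upper bound in \eqref{eq:old} is $1$. With $W=\{d,e\}$ and $U=\{\sigma_1\}$, neither edge is mixed, and the empty set is a $(W,U)$-cut. Hence $\kappa=0$ and the capacity is zero.
\end{example}

\section{Linear Secure Network Codes and the Lower Bound}\label{sec:lower}

A failure of security in a linear code is described by a family of subspaces, one at each node. The main task is to show that no such family is much cheaper, per dimension, than a $(W,U)$-cut. We begin with a geometric statement, which does not involve codes.

\subsection{A Dimension Bound}

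\begin{lemma}\label{lem:potential}
Let $P$ be a nonempty subset of a finite vector space, and let $\eta>0$. There is a subspace $K$ with $\eta\dim K\le|P|\log|P|$ that has the following property. Let
\[A=\{x\in P:\ P\cap(x+K)=\{x\}\}.\]
There are nondecreasing real functions $g_x$, $x\in A$, on the subspaces containing $K$, such that
\begin{itemize}
\item[(a)] $g_x(K)=0$;
\item[(b)] $g_x(D)\ge2$ if $x-y\in D$ for some $y\in P\setminus\{x\}$;
\item[(c)] $\sum_{x\in A}(g_x(X)-g_x(Y))^+\le2\eta\,\delta(X,Y)$ for all $X,Y\supseteq K$.
\end{itemize}
\end{lemma}

\begin{proof}
For $B\subseteq P$ and a subspace $D$, define
\[
h(B,D)=\sum_{x\in B}\log|B\cap(x+D)| .
\]
This is nondecreasing in $D$. If $\xi$ is uniform on $B\neq\emptyset$, then $h(B,D)=|B|(\log|B|-H(\xi+D))$. The pair of cosets $(\xi+X,\xi+Y)$ is equivalent to the coset $\xi+(X\cap Y)$, and each member of the pair determines $\xi+(X+Y)$. Submodularity of entropy therefore gives
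\begin{equation}\label{eq:super}
h(B,X+Y)-h(B,X)\ge h(B,Y)-h(B,X\cap Y).
\end{equation}
For $x\notin B$ we have
\begin{equation}\label{eq:marginal}
h(B\cup\{x\},D)-h(B,D)=\psi(|B\cap(x+D)|),
\end{equation}
where $\psi(j)=(j+1)\log(j+1)-j\log j$ is increasing, $\psi(0)=0$ and $\psi(1)=2$. Consequently,
\begin{equation}\label{eq:incr}
h(B',D')-h(B',D)\ge h(B,D')-h(B,D)\qquad\text{if }B\subseteq B'\text{ and }D\subseteq D'.
\end{equation}

Let $K$ maximize $h(P,K)-\eta\dim K$. Comparison with the zero subspace shows that $\eta\dim K\le h(P,K)\le|P|\log|P|$. List $A$ as $x_1,\dots,x_a$, and put $B_t=(P\setminus A)\cup\{x_1,\dots,x_t\}$ for $0\le t\le a$. For $D\supseteq K$ define
\[
F_t(D)=\max_{D'\supseteq D}\bigl[h(B_t,D')-\eta(\dim D'-\dim D)\bigr],
\]
and let $f_t=F_t-F_{t-1}$ for $t\ge1$. We prove four facts.

First, $f_t(K)=0$. By \eqref{eq:incr} and the choice of $K$, every $D'\supseteq K$ satisfies
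\[
h(B_t,D')-h(B_t,K)\le h(P,D')-h(P,K)\le\eta(\dim D'-\dim K).
\]
Thus $F_t(K)=h(B_t,K)$. By \eqref{eq:marginal} and the definition of $A$, this does not depend on $t$.

Second, $f_t(D)\ge2$ if $x_t-y\in D$ for some $y\in B_{t-1}$. To see this, take a maximizer for $F_{t-1}(D)$, use it in $F_t(D)$, and apply \eqref{eq:marginal}.

Third, $f_t$ is nondecreasing. Let $D_1\subseteq D_2$. Let $X$ attain $F_t(D_1)$, and let $Y$ attain $F_{t-1}(D_2)$. Then $X+Y\supseteq D_2$ and $X\cap Y\supseteq D_1$. By \eqref{eq:incr} and \eqref{eq:super},
\[
h(B_t,X+Y)-h(B_t,X)\ge h(B_{t-1},Y)-h(B_{t-1},X\cap Y).
\]
Since $\dim(X+Y)+\dim(X\cap Y)=\dim X+\dim Y$, it follows that
\[
F_t(D_2)+F_{t-1}(D_1)\ge F_t(D_1)+F_{t-1}(D_2),
\]
which is the claim.

Fourth, for $D_1\subseteq D_2$,
\[
0\le F_t(D_2)-F_t(D_1)\le\eta(\dim D_2-\dim D_1).
\]
The right inequality holds because a maximizer for $D_2$ is feasible for $D_1$. For the left one, let $X$ attain $F_t(D_1)$ and use $X+D_2$, which satisfies $\dim(X+D_2)-\dim D_2\le\dim X-\dim D_1$.

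The last two facts give
\begin{align*}
\sum_{t}(f_t(X)-f_t(Y))^+&\le\sum_t(f_t(X+Y)-f_t(Y))\\
&=[F_a(X+Y)-F_a(Y)]-[F_0(X+Y)-F_0(Y)]\le\eta\,\delta(X,Y).
\end{align*}
Now repeat the construction with $A$ listed in the reverse order, and let $g_x$ be the sum of the two functions assigned to $x$. Both are nonnegative and nondecreasing, and (a) and (c) follow. Every $y\ne x$ either lies in $P\setminus A$ or precedes $x$ in one of the two orders, which proves (b).
\end{proof}

\begin{theorem}\label{thm:dimension}
Let $V$ be a finite vector space and let $\emptyset\ne P\subseteq V$. Suppose that every edge $e$ of $\N$ is given two subspaces $D_e^-,D_e^+\subseteq V$ such that
\begin{itemize}
\item $D_d^+\subseteq D_e^-$ whenever $\head(d)=\tail(e)$;
\item $D_e^+=0$ for all $e\in\In(\rho)$;
\item $\sum_e\delta(D_e^-,D_e^+)\le\Gamma$.
\end{itemize}
For $\emptyset\ne P'\subsetneq P$, let $E(P')$ be the set of edges $e$ such that $x-y\in D_e^-$ for some $x\in P'$ and $y\in P\setminus P'$. Let $\kappa_0>0$, and suppose that for every such $P'$ at least $\kappa_0$ edges are needed to separate $\rho$ from $E(P')$. Then
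\[
\dim\langle P-P\rangle\le\frac{4\Gamma}{\kappa_0}\log^2|P| .
\]
\end{theorem}

\begin{proof}
We may assume $\Gamma>0$, since the case $\Gamma=0$ follows by taking a limit. We use induction on $|P|$. The case $|P|=1$ is trivial. For $|P|\ge2$, apply Lemma~\ref{lem:potential} with $\eta=\kappa_0|P|/(2\Gamma)$, so that $\dim K\le(2\Gamma/\kappa_0)\log|P|$.

For $x\in A$ and $0\le\theta<2$, consider the edge set
\[
C_{x,\theta}=\{e:\ g_x(D_e^++K)\le\theta<g_x(D_e^-+K)\}.
\]
It separates $\rho$ from $E(\{x\})$. Indeed, on a path from $E(\{x\})$ to $\rho$, take the first edge $e$ with $g_x(D_e^++K)\le\theta$. It exists by (a). We have $g_x(D_e^-+K)>\theta$, by (b) if $e$ starts the path, and by monotonicity otherwise. Hence $|C_{x,\theta}|\ge\kappa_0$. Integrating over $\theta$, summing over $x$, and using (c), we obtain
\[
2\kappa_0|A|\le\sum_e\sum_{x\in A}\bigl(g_x(D_e^-+K)-g_x(D_e^++K)\bigr)^+\le2\eta\Gamma=\kappa_0|P| .
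\]
So at least half of the points of $P$ share their coset of $K$ with another point. The image $\bar P$ of $P$ in $V/K$ therefore has at most $3|P|/4$ points.

The hypotheses remain true for $\bar P$ and the images of the subspaces, because $\delta$ does not increase, and the edge set attached to a subset of $\bar P$ contains the one attached to its preimage. Put $z=\log|P|\ge1$, so that $\log|\bar P|\le z-2/5$. By induction,
\[
\dim\langle P-P\rangle\le\dim K+\dim\langle\bar P-\bar P\rangle\le\frac{\Gamma}{\kappa_0}\Bigl(2z+4\bigl(z-\tfrac25\bigr)^2\Bigr)\le\frac{4\Gamma}{\kappa_0}z^2 .\qedhere
\]
\end{proof}

\subsection{Subspace Labelings}

Let $\epsilon_1,\dots,\epsilon_s$ be the standard basis of $\F_q^s$, and let $\mathcal Z$ be the hyperplane of vectors with coordinate sum zero.

\begin{definition}
A \emph{labeling} $L$ assigns a subspace $L_v\subseteq\F_q^s$ to every node $v$, with $\epsilon_i\in L_{\sigma_i}$ for all $i$. For an edge $e$ from $a$ to $b$, let $\delta_e=\delta(L_a,L_b)$. The edge is \emph{critical} if $L_a\not\subseteq\mathcal Z$ and $L_a\cap L_b\subseteq\mathcal Z$. With $\tau$ the number of critical edges, put
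\[
k(L)=s-\dim L_\rho,\qquad\Delta(L)=\sum_e\delta_e-\min\{r,\tau\}.
\]
\end{definition}

\begin{lemma}\label{lem:labeling}
Every labeling satisfies $\kappa\cdot k(L)\le8\log^2(s+1)\cdot\Delta(L)$.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(L)$. For an edge $e$ from $a$ to $b$, the number $\bar\delta_e=\delta(L_a\cap\mathcal Z,L_b\cap\mathcal Z)$ equals $\delta_e-1$ if $e$ is critical, and $\delta_e$ otherwise. Hence $0\le\sum_e\bar\delta_e\le\Delta$, and we may assume $\kappa>0$.

At most $r+\Delta$ edges have $\delta_e>0$. Let $W$ consist of the first $r$ of them, or of all of them if there are fewer. Let $W^*$ consist of the others, so that $|W^*|\le\Delta$. Call an edge \emph{early} if it precedes all edges of $W^*$, and \emph{late} otherwise.

Let $V=\F_q^s/L_\rho$. Let $p_i$ be the image of $\epsilon_i$ in $V$, and let $P=\{0,p_1,\dots,p_s\}$. For an edge $e$ from $a$ to $b$, let $(D_e^-,D_e^+)$ be the image in $V$ of
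\[
(L_a\cap\mathcal Z,\ L_b\cap\mathcal Z)\quad\text{if $e$ is early},\qquad (L_a,\ L_b)\quad\text{if $e$ is late}.
\]
On a path, a late edge is followed only by late edges. So the first two conditions of Theorem~\ref{thm:dimension} hold. A late edge with $\delta_e>0$ lies in $W^*$, so
\[\sum_e\delta(D_e^-,D_e^+)\le\sum_e\bar\delta_e+|W^*|\le2\Delta.\]

Let $\emptyset\ne P'\subsetneq P$, and let $C$ separate $\rho$ from $E(P')$. Since $E(P')=E(P\setminus P')$, we may assume $0\notin P'$. We claim that $C$ is a $(W,U)$-cut for the nonempty set $U=\{\sigma_i:p_i\in P'\}$. Recall that the label can only grow along an edge with $\delta_e=0$.

Consider a path from $\sigma_i\in U$ to $\rho$ that avoids $W$. Since $\epsilon_i\notin L_\rho$, the path has a first edge $e$ with $\delta_e>0$. This edge is in $W^*$, so it is late, and $\epsilon_i\in L_{\tail(e)}$. Thus $p_i-0\in D_e^-$ and $e\in E(P')$. Hence $C$ meets the path.

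Next let $e\in W$ be fed by $\sigma_i\in U$ and by $\sigma_j\notin U$. The other edges of the two feeding paths are not in $W$. They precede $e$, so they are not in $W^*$ either. Therefore $\epsilon_i-\epsilon_j\in L_{\tail(e)}\cap\mathcal Z$, and $e\in E(P')$. Hence $C$ meets every path from $e$ to $\rho$.

This proves the claim, so $|C|\ge\kappa$. Theorem~\ref{thm:dimension} applies with $\Gamma=2\Delta$ and $\kappa_0=\kappa$. Since $\dim\langle P-P\rangle=k(L)$ and $|P|\le s+1$, the lemma follows.
\end{proof}

\subsection{Code Construction}

\begin{theorem}\label{thm:main}
For every network $\N$ with $s$ sources, every prime power $q$, and every $r\ge0$,
\[
\frac{\kappa(\N,r)}{8\log^2(s+1)}\le\Clin_q(\N,r)\le\C_q(\N,r)\le2\kappa(\N,r).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}, only the first inequality remains, and we may assume $\kappa>0$. Fix a positive rational value of $\ell/n$ below $\kappa/(8\log^2(s+1))$, and let $n$ grow.

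\emph{Step 1: A random code.} Signals are row vectors. For $v\ne\rho$, let $Y_v$ be the concatenation of the signals on $\Out(v)$, and write $X_i=Y_{\sigma_i}$. Let $Y_\rho\in\F_q^\ell$ be the output of the decoder. At every node $v\notin S$ we set
\[
Y_v=\sum_{e\in\In(v)}Y_eA_e,
\]
where the $A_e$ are independent uniform matrices of the appropriate sizes. Then $Y_\rho=\sum_iX_iF_i$ for certain matrices $F_i$.

Call $W$ \emph{linked} if there are edge-disjoint paths from $S$, one to each edge of $W$. We shall find matrices $A_e$ with the following property for every linked $W$ with $|W|\le r$: if column vectors $u_i\in\F_q^\ell$ and $z_e\in\F_q^n$ satisfy
\begin{equation}\label{eq:attack}
\sum_iX_iF_iu_i+\sum_{e\in W}Y_ez_e=0\qquad\text{for all }X_1,\dots,X_s,
\end{equation}
then $u_1=\dots=u_s=0$.

This property suffices. For $W=\emptyset$ it says that every $F_i$ has full column rank. The source $\sigma_i$ then chooses $X_i$ uniformly among the solutions of $X_iF_i=\mathbf M_i$, which is a linear encoding with a uniform key. The sink outputs the sum. The $X_i$ are independent and uniform, so the property says that $Y_W$ is independent of the messages for linked $W$. For an arbitrary $W$, let $W'$ be a smallest edge set that meets all paths from $S$ to $W$. Then $|W'|\le|W|$, the set $W'$ is linked by Menger's theorem, and $Y_W$ is a function of $Y_{W'}$.

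\emph{Step 2: A violation gives a labeling.} Suppose that \eqref{eq:attack} holds and that $y_\rho=[u_1\ \cdots\ u_s]$ is nonzero. Put $z_e=0$ for $e\notin W$, and let $\mathbf1$ be the all-one row of length $s$. Working backwards from the sink, define $n\times s$ matrices
\begin{equation}\label{eq:back}
y_e=A_e\,y_{\head(e)}+z_e\mathbf1,
\end{equation}
where $y_v$, for $v\ne\rho$, is obtained by stacking the $y_e$ with $e\in\Out(v)$. Multiply \eqref{eq:back} on the left by $Y_e$ and sum over $e$. The terms of the intermediate nodes cancel, and we obtain
\[
\sum_iX_i\,y_{\sigma_i}=Y_\rho\,y_\rho+\Bigl(\sum_{e\in W}Y_ez_e\Bigr)\mathbf1 .
\]
If $X_i$ is the only nonzero input, the $i$-th entry on the right vanishes by \eqref{eq:attack}. Hence the $i$-th column of $y_{\sigma_i}$ is zero. Thus $L_v=\ker y_v$ is a labeling with $k(L)\ge1$.

\emph{Step 3: The union bound.} Fix a linked $W$ with $|W|\le r$ and a labeling $L$ with $k(L)\ge1$. We count the tuples $(y_\rho,(y_e,z_e)_e)$ that can produce $L$. There are at most $q^{\ell k(L)}$ choices of $y_\rho$. For an edge $e$ from $a$ to $b$, the rows of $y_e$ lie in $L_a^\perp$, and those of $y_e-z_e\mathbf1$ lie in $L_b^\perp$. A nonzero $z_e$ is possible only if $e\in W$ and $\mathbf1\in L_a^\perp+L_b^\perp$, and the latter means $L_a\cap L_b\subseteq\mathcal Z$. Let $\chi_e=1$ if both conditions hold, and $\chi_e=0$ otherwise. The number of choices of $(y_e,z_e)$ is at most
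\[q^{n(s-\dim(L_a+L_b)+\chi_e)}.\]
For a fixed tuple with kernels $L_v$, the matrix $y_b$ has rank $s-\dim L_b$. So \eqref{eq:back} holds with probability at most $q^{-n(s-\dim L_b)}$, independently for the different edges. The probability of a violation that produces $L$ is therefore at most
\[
q^{\,\ell k(L)-n\left(\sum_e\delta_e-\sum_e\chi_e\right)} .
\]

We claim that $\sum_e\chi_e\le\min\{r,\tau\}$. The bound $r$ is clear. If $\chi_e=1$, consider the linking path to $e$, and take its first edge whose two end labels have their intersection in $\mathcal Z$. The label at the tail of this edge is not contained in $\mathcal Z$. This holds because the tail is either a source or the head of an edge without that property. So the edge is critical. The linking paths are edge-disjoint, which proves the claim.

The probability is thus at most $q^{\ell k(L)-n\Delta(L)}$, which tends to zero by Lemma~\ref{lem:labeling}. The number of pairs $(W,L)$ does not depend on $n$, so suitable matrices $A_e$ exist for large $n$.
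\end{proof}

\begin{corollary}\label{cor:linear}
If $T\in\F_q^{s\times c}$ has no zero row, then
\[
\frac{\kappa(\N,r)}{8c\log^2(s+1)}\le\C_q(\N,T,r)\le2\kappa(\N,r).
\]
In particular, $\C_q(\N,T,r)>0$ if and only if $\kappa(\N,r)\ge1$.
\end{corollary}

\begin{proof}
Run a code for the sum once for each column $j$, with inputs $T_{ij}\mathbf M_i$ and fresh keys. In each run the law of the wiretapped signals does not depend on the inputs. The upper bound is Theorem~\ref{thm:upper}.
\end{proof}

\section{Nonlinear Secure Network Codes}\label{sec:nonlinear}

Theorem~\ref{thm:main} shows that $\C_q\le16\log^2(s+1)\,\Clin_q$. We now prove that this factor cannot be replaced by $o(\log s/\log\log s)$.

\subsection{The Networks}

We treat two cases together. In the \emph{finite case}, $G=\F_p^k$ for a prime $p$. In the \emph{integer case}, $G=\Z^k$. Let $2\le R\le m$. We call $d_1,\dots,d_m\in G$ \emph{$R$-robust} if any $m-R+1$ of them generate the group $G$. Fix such elements. For every $J\subseteq[m]$ with $|J|<R$ and every $j\in J$, fix a relation
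\begin{equation}\label{eq:relation}
d_j=\sum_{i\notin J}c_id_i,\qquad c_i\in\Z .
\end{equation}
The remaining parameters are chosen in the following order.
\begin{itemize}
\item $b$ is a prime with $m<b\le2m$.
\item In the finite case, $Q_0=\lambda=p$. In the integer case, $Q_0=\beta^2$ with $\beta=4m^2R^m$, and $\lambda$ is a power of $b$ with $\lambda\ge4Q_0R^m$.
\item $\Theta$ is an integer that is at least $\lambda R$ and at least every $|c_i|$ in \eqref{eq:relation}. With $\phi(t)=\sum_jt_jd_j$, let
\[
P=\phi(\{0,\dots,\Theta\}^m),\qquad s=|P|,\qquad P^*=\phi(\lambda\cdot\{0,\dots,R-1\}^m)\setminus\{0\}.
\]
In the finite case, $P=G$ and $P^*=\emptyset$. In both cases, $|P^*|\le R^m$.
\item $N_0$ is a power of $b$ with $N_0\ge4sQ_0^2\lambda^R$, and $\mu$ is an integer with $2^\mu\ge N_0^{2R}$.
\end{itemize}
Let $\Pi_j$ be the partition of $P$ by the cosets of $\Z d_j$. The security level is $r=\mu\sum_j|\Pi_j|$.

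The network $\N$ has a source $\sigma_x$ for each $x\in P$, a \emph{collector} $(j,B)$ for each $j\in[m]$ and $B\in\Pi_j$, and an \emph{aggregator} $j$ for each $j\in[m]$. Its edges are:
\begin{itemize}
\item $r+\mu$ parallel edges from $\sigma_x$ to $(j,B)$ whenever $x\in B$;
\item $\mu$ parallel edges from $(j,B)$ to the aggregator $j$;
\item one \emph{exit edge} from each aggregator to $\rho$;
\item $r+\mu$ parallel edges from $\sigma_0$ to $\rho$.
\end{itemize}
Thus $C_{\min}=m$, and the output edges of the collectors form a wiretap set $W_0$ of size exactly $r$.

\subsection{Upper Bound for Linear Codes}

\begin{lemma}\label{lem:linear}
In the finite case, $\Clin_q(\N,r)\le m/k$ for every power $q$ of $p$. In the integer case, $\Cadd_q(\N,r)\le m/k$ for every prime power $q$.
\end{lemma}

\begin{proof}
Consider an admissible $(\ell,n)$ code of the stated type. In both cases the coordinates $x_1,\dots,x_k$ of a point $x\in G$ act by multiplication on all alphabets, and this action commutes with the encoding functions.

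Fix arbitrary messages $(\mathbf m_x)_{x\in P}$. Zero messages and keys give $Y_{W_0}=0$. By security, there are keys such that the inputs $\xi_x=(\mathbf m_x,\mathbf k_x)$ also give $Y_{W_0}=0$. Let $t_j(x)$ be the signal on the $j$-th exit edge when $\sigma_x$ has input $\xi_x$ and all other inputs are zero. If we keep the inputs of a block $B\in\Pi_j$ and set the others to zero, the aggregator $j$ receives only zeros. Hence
\begin{equation}\label{eq:block}
\sum_{x\in B}t_j(x)=0\qquad\text{for all }B\in\Pi_j .
\end{equation}
Write the points of each $B\in\Pi_j$ as $x=o_B+\theta_j(x)d_j$, with $o_B\in G$ and $\theta_j(x)\in\Z$. Put $\tau_j=\sum_{x\in P}\theta_j(x)t_j(x)$.

For $a\in[k]$, run the code on the inputs $(x_a\xi_x)_{x\in P}$. The edges from $\sigma_0$ carry zero. By \eqref{eq:block}, the $j$-th exit edge carries $\sum_xx_at_j(x)=(d_j)_a\tau_j$. The sink decodes $\sum_xx_a\mathbf m_x$. Thus $(\tau_1,\dots,\tau_m)$ determines all $k$ sums $\sum_xx_a\mathbf m_x$. Since $P$ generates $G$, these $k$ sums take all $q^{k\ell}$ values as the messages vary. Hence $q^{k\ell}\le q^{mn}$.
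\end{proof}

\subsection{Code Construction}

Lemma~\ref{lem:linear} exploits the first moments $\sum_xx_a\mathbf m_x$ of the messages. Our code computes over a ring much larger than the message alphabet, and the aggregators forward only rounded values. In the integer case, a few distant sources also add noise. The noise is too small to disturb the sum, but it hides the moments, where it is multiplied by large coordinates.

A \emph{scheme modulo $Q$ of size $D$} is a code of the following kind. Each source has an input $z_x\in\{0,\dots,Q-1\}^R$ and a uniform key. One message is sent on each bundle of parallel edges. The message on an exit edge takes at most $D$ values, and every other message takes at most $D^\mu$ values. The sink recovers $\sum_xz_x\bmod Q$, and the joint law of the collectors' outputs does not depend on the inputs.

\begin{lemma}\label{lem:scheme}
If there is a scheme of size $D$ modulo a prime $p$, then $\C_q(\N,r)\ge R\log p/\log D$ for every power $q$ of $p$.
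\end{lemma}

\begin{proof}
Let $q=p^\nu$. Then $\nu t$ independent copies of the scheme compute $\ell=Rt$ sums over $\F_q$. With $n=\lceil t\log D/\log p\rceil$, each exit message fits into one symbol of $\F_{q^n}$, and every other message fits into $\mu$ symbols.

For large $t$ we protect each bundle of $r+\mu$ edges by a wiretap code \cite{OW}. The source forms a polynomial over $\F_{q^n}$ of degree less than $r+\mu$. Its lowest $r$ coefficients are fresh keys, and the others are the message. The source sends its values at $r+\mu$ distinct points. Any $r$ of these values are uniform, whatever the message is. A wiretapper on $r$ edges therefore sees only independent uniform symbols and functions of the collectors' outputs. So the code is admissible, and we let $t\to\infty$.
\end{proof}

We next describe a linear building block. Let $N$ be a power of a prime $\pi>m$, and let $\Z_N=\Z/N\Z$. Let $v_j$ be the column $(1,j,\dots,j^{R-1})^{\top}$ with its entries reduced modulo $\pi$ to $\{0,\dots,\pi-1\}$. Any $R$ columns of $\Psi=[v_1\ \cdots\ v_m]$ form a matrix that is invertible over $\Z_N$.

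In the \emph{basic transmission over $\Z_N$}, the sources $\sigma_x$ with $x\ne0$ hold independent random vectors $w_x\in\Z_N^R$. Each of them draws $X_x\in\Z_N^m$ uniformly subject to $\Psi X_x=w_x$. The source $\sigma_0$ draws $X_0\in\Z_N^m$ uniformly and sends $\Psi X_0$ to the sink. Every source sends $X_{x,j}$ to its $j$-th collector, and the collector $(j,B)$ outputs $Y_{j,B}=\sum_{x\in B}X_{x,j}$. The aggregator $j$ forms $T_j=\sum_BY_{j,B}$. With $T=(T_1,\dots,T_m)^\top$, we have
\begin{equation}\label{eq:decode}
\Psi T-\Psi X_0=\sum_{x\ne0}w_x\qquad\text{in }\Z_N^R .
\end{equation}
Call a map $u:P\to\Z_N^R$ \emph{compatible} if $u(0)=0$ and, for every $j$, the function $\langle u(\cdot),v_j\rangle$ is constant on each block of $\Pi_j$. Let $\omega$ be a primitive complex $N$-th root of unity.

\begin{lemma}\label{lem:fourier}
Fix coefficients $\alpha_{j,B}\in\Z_N$. The Fourier coefficient $\mathbb E\,\omega^{\sum\alpha_{j,B}Y_{j,B}}$ either vanishes for all laws of the $w_x$, or equals
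\begin{equation}\label{eq:product}
\prod_{x\ne0}\mathbb E\,\omega^{\langle u(x),w_x\rangle}
\end{equation}
for a compatible map $u$ that depends only on the $\alpha_{j,B}$.
\end{lemma}

\begin{proof}
Let $\alpha(x)\in\Z_N^m$ have $j$-th entry $\alpha_{j,B}$, where $x\in B\in\Pi_j$. The Fourier coefficient equals $\prod_x\mathbb E\,\omega^{\langle\alpha(x),X_x\rangle}$. It vanishes unless $\alpha(0)=0$ and every $\alpha(x)$ annihilates $\ker\Psi$. In that case $\alpha(x)=\Psi^\top u(x)$ for a unique $u(x)$, because $\Psi$ is surjective. The map $u$ is compatible, and $\langle\alpha(x),X_x\rangle=\langle u(x),w_x\rangle$ for $x\neq0$.
\end{proof}

The next lemma shows that compatible maps are polynomials. The difference equations in its proof are of the type studied in \cite{DM}.

\begin{lemma}\label{lem:poly}
Let $u$ be compatible. Then $u(x)\in\lambda\Z_N^R$ for all $x\in P^*$. If $u$ vanishes on $P^*$, then $\lambda^Ru=0$ on $P$.
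\end{lemma}

\begin{proof}
Let $\tilde u=u\circ\phi$ on $\{0,\dots,\Theta\}^m$. Let $\epsilon_j$ be the $j$-th unit vector of $\Z^m$, and let $\nabla_j$ be the forward difference in $t_j$. For a multi-index $a$, the function $\nabla^a\tilde u$ is defined where $0\le t_j\le\Theta-a_j$ for all $j$. We show that $\nabla^a\tilde u=0$ whenever $|a|=R$, by downward induction on the size of the support $J$ of $a$.

The function $\langle\tilde u,v_j\rangle$ does not depend on $t_j$. Hence $\langle\nabla^a\tilde u,v_j\rangle=0$ for all $j\in J$. If $|J|=R$, this gives $\nabla^a\tilde u=0$.

If $|J|<R$, choose $j$ with $a_j\ge2$, and put $g=\nabla^{a-\epsilon_j}\tilde u$. By induction, $\nabla_ig=0$ for $i\notin J$, so $g(t)$ depends only on $t_J$. On the other hand, $g(t)$ is a fixed combination of values of $u$ at translates of $\phi(t)$, so it depends only on $\phi(t)$. Write the coefficient vector in \eqref{eq:relation} as $c^+-c^-$, with $c^\pm\in\{0,\dots,\Theta\}^{[m]\setminus J}$. Then $\phi(t_J+\epsilon_j,c^-)=\phi(t_J,c^+)$, and so
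\[
g(t+\epsilon_j)=g(t_J+\epsilon_j,c^-)=g(t_J,c^+)=g(t).
\]
This completes the induction.

Newton's formula now gives $\tilde u(t)=\sum_{1\le|a|<R}\binom ta\nabla^a\tilde u(0)$. The integers $1,\dots,R-1$ are invertible in $\Z_N$. Hence $\tilde u(t)=\sum_{1\le|a|<R}u_at^a$ for some $u_a\in\Z_N^R$. It follows that $\tilde u(\lambda t)$ is a multiple of $\lambda$, which is the first statement.

If $u$ vanishes on $P^*$, then the polynomial $\sum_a\lambda^{|a|}u_at^a$ vanishes on $\{0,\dots,R-1\}^m$. The Vandermonde matrix with nodes $0,\dots,R-1$ is invertible over $\Z_N$. Thus $\lambda^{|a|}u_a=0$ for all $a$, and $\lambda^Ru=0$.
\end{proof}

\begin{lemma}\label{lem:round}
For every integer $Q$ with $2\le Q\le Q_0$, there is a scheme modulo $Q$ of size $4m^2Q$.
\end{lemma}

\begin{proof}
Take $N=N_0$, $D=2mbQ\le4m^2Q$, and $\gamma=\lambda^R\lfloor N/(Q\lambda^R)\rfloor$. Run the basic transmission with
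\[
w_x=\gamma z_x+Z_x .
\]
Here $Z_x$ is a fresh key, uniform on $\{0,\dots,N/\lambda-1\}^R$, if $x\in P^*$, and $Z_x=0$ otherwise. Note that $P^*$ is nonempty only in the integer case, where $\lambda$ divides $N$. The source $\sigma_0$ also sends $z_0$ to the sink. The aggregator $j$ regards $T_j$ as an integer in $[0,N)$ and sends $\lfloor DT_j/N\rfloor$. All other messages take at most $N^{2R}\le2^\mu$ values.

\emph{Computability.} The sink forms the real numbers $\hat T_j=(N/D)\lfloor DT_j/N\rfloor$. Let $\Sigma=\sum_{x\ne0}z_x$, computed over the integers. By \eqref{eq:decode},
\[
\Psi\hat T-\Psi X_0\equiv\frac NQ\,\Sigma+\sum_xZ_x-\Bigl(\frac NQ-\gamma\Bigr)\Sigma-\Psi(T-\hat T)\pmod N .
\]
The entries of the three error vectors are nonnegative. Those of $\sum_xZ_x$ are at most $|P^*|N/\lambda\le N/(4Q)$. Those of $(N/Q-\gamma)\Sigma$ are at most $\lambda^RsQ\le N/(4Q)$. Those of $\Psi(T-\hat T)$ are less than $mbN/D=N/(2Q)$. So each entry of the total error lies in the half-open interval $(-3N/(4Q),\,N/(4Q)]$, which has length $N/Q$. The sink thus determines $\Sigma\bmod Q$, and adds $z_0$.

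\emph{Security.} By Lemma~\ref{lem:fourier}, it suffices to show that \eqref{eq:product} does not depend on the inputs $z_x$ for any compatible $u$. Suppose first that $u(x)\ne0$ for some $x\in P^*$. By Lemma~\ref{lem:poly}, some entry $y$ of $u(x)$ is a nonzero multiple of $\lambda$ in $\Z_N$. Then $\omega^y$ is an $(N/\lambda)$-th root of unity different from $1$. Hence $\mathbb E\,\omega^{\langle u(x),Z_x\rangle}=0$, and \eqref{eq:product} is zero. Otherwise $u$ vanishes on $P^*$, so $\lambda^Ru=0$. Since $\lambda^R$ divides $\gamma$, the product \eqref{eq:product} equals $1$.
\end{proof}

In the integer case, one network must serve all characteristics. The following lemma covers the remaining ones.

\begin{lemma}\label{lem:large}
In the integer case, for every prime $p>Q_0$ there is a scheme modulo $p$ of size $p^6$.
\end{lemma}

\begin{proof}
Run the basic transmission over $\Z_p$ with $w_x=z_x+Z_x$, where $Z_x$ is uniform on $\Z_p^R$ for $x\in P^*$ and zero otherwise. The aggregators send the $T_j$ without rounding, and $\sigma_0$ also sends $z_0$. Since $p>b$, the number $\lambda$ is invertible modulo $p$. By Lemma~\ref{lem:poly}, a nonzero compatible $u$ is nonzero somewhere on $P^*$, and then \eqref{eq:product} vanishes. So the law of the collectors' outputs does not depend on the inputs.

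By \eqref{eq:decode}, the sink needs only $\sum_xZ_x$ in addition. Write the entries of the $Z_x$ with $g=\lceil\log_\beta p\rceil$ digits in base $\beta$. In each position the sum of the digits is less than $R^m\beta\le Q_0$. Hence $g$ runs of the scheme of Lemma~\ref{lem:round} modulo $Q_0$ deliver all these sums exactly. These runs use fresh keys, and the law of their collectors' outputs does not depend on their inputs. Those outputs are therefore independent of everything in the first transmission.

Since $p>\beta^2$, we have $g\le\frac32\log_\beta p$. An exit message takes at most $p\,(4m^2Q_0)^g\le p\,\beta^{3g}\le p^6$ values. Since $\mu\ge2R$, every other message takes at most $p^{2R}(4m^2Q_0)^{\mu g}\le p^{6\mu}$ values.
\end{proof}

\subsection{The Price of Linearity}

\begin{theorem}\label{thm:gap}
For every prime $p$ and every integer $k\ge3$, there are a network $\N$ with $s=p^k$ sources and a security level $r$ such that, for every power $q$ of $p$,
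\[
\Clin_q(\N,r)\le4\qquad\text{and}\qquad\C_q(\N,r)\ge\frac{k}{14+4\log k}.
\]
For fixed $p$, the ratio of the two capacities is $\Omega(\log s/\log\log s)$.
\end{theorem}

\begin{proof}
Let $m=4k$ and $R=\lceil k/2\rceil$. Choose $d_1,\dots,d_m\in\F_p^k$ independently and uniformly. If they are not $R$-robust, some nonzero linear functional is nonzero on fewer than $k/2$ of them. The entropy bound on binomial sums gives $\sum_{i<k/2}\binom{4k}i\le2^{2.2k}$. So this event has probability at most $p^k\,2^{2.2k}\,p^{k/2}\,p^{-4k}<1$.

Take an $R$-robust choice and the corresponding network of the finite case. Lemma~\ref{lem:linear} gives $\Clin_q\le4$. Lemmas~\ref{lem:scheme} and~\ref{lem:round} give
\begin{equation}\label{eq:rate}
\C_q(\N,r)\ge\frac{R\log p}{\log(4m^2p)}\ge\frac R{3+2\log m},
\end{equation}
and the last expression is at least $k/(14+4\log k)$.
\end{proof}

\begin{theorem}\label{thm:allfields}
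For every integer $t\ge3$, there are a network $\N$ and a security level $r$ such that, for every prime power $q$,
\[
\C_q(\N,r)\ge\frac{t-1}{16}\,\Cadd_q(\N,r)>0 .
\]
\end{theorem}

\begin{proof}
Index the coordinates of $\Z^k$ by the subsets $I\subseteq[t]$ with $|I|\le2$, so that $k=(t^2+t+2)/2$. For $y\in\{0,1\}^t$, let $d_y=(\prod_{i\in I}y_i)_I$. These $m=2^t$ vectors are $R$-robust for $R=m/4$. Otherwise, some nonzero homomorphism from $\Z^k$ to a prime field would vanish on $m-R+1$ of them. It would give a nonzero multilinear polynomial of degree at most $2$ that is nonzero at fewer than $m/4$ points of $\{0,1\}^t$. This is impossible: fix a monomial of highest degree, and note that every assignment of the other variables leaves a nonzero polynomial in at most two variables.

Take the corresponding network of the integer case, and let $p$ be the characteristic of $\F_q$. If $p\le Q_0$, then \eqref{eq:rate} holds. If $p>Q_0$, then Lemmas~\ref{lem:scheme} and~\ref{lem:large} give the rate $R/6$. In both cases $\C_q\ge m/(8t+12)$. By Lemma~\ref{lem:linear}, $\Cadd_q\le m/k$, and $k/(8t+12)\ge(t-1)/16$. Finally, $\C_q>0$ implies $\Cadd_q>0$ by Theorem~\ref{thm:main}.
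\end{proof}

\begin{example}
Security can be almost free while linear codes lose almost all of the rate. Let $k\ge2$ and $m=k^2$, and let $p>m$ be prime. The vectors $d_j=(1,j,\dots,j^{k-1})\in\F_p^k$, $j\in[m]$, are $(m-k+1)$-robust. On the corresponding network of the finite case, Lemma~\ref{lem:linear} and \eqref{eq:rate} give
\[
\Clin_p(\N,r)\le\frac{C_{\min}}k,\qquad\C_p(\N,r)\ge\Bigl(1-\frac1k\Bigr)\frac{\log p}{\log(4k^4p)}\,C_{\min}.
\]
Given $\varepsilon>0$, take $k$ large and then $p$ large. The secure capacity is then at least $1-\varepsilon$ times the capacity $C_{\min}$ without security, whereas no admissible linear code has rate above $\varepsilon C_{\min}$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For the algebraic sum under source security, the cut parameter $\kappa(\N,r)$ determines the secure computing capacity of every network within a factor $16\log^2(s+1)$, and linear codes come within this factor of the capacity. For each fixed field, nonlinear codes can be better than all linear codes by a factor $\Omega(\log s/\log\log s)$. An unbounded advantage persists over all fields at once and against all additive codes.

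Three questions remain open. We have not determined the exact order of the price of linearity between $\log s/\log\log s$ and $\log^2s$. Our networks use large security levels, and it would be useful to know how large the price can be for a given $r$. Finally, we give no efficient algorithm for computing or approximating $\kappa(\N,r)$.

\end{document}
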